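# On probabilistic capacity maximization in meshed gas networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The free capacities of a gas network can be maximized under a joint probabilistic/robust constraint. Heitsch proved a differentiability theorem for the associated probability function on trees. We treat passive stationary single-entry networks of arbitrary topology, assuming that the exit loads have a continuous density and that all upper pressure bounds exceed all lower ones. Suppose the roughness coefficients avoid the zeros of one nonzero polynomial, which depends only on the graph. Then the probability function is continuously differentiable at every capacity vector that leaves some nonnegative load strictly feasible, in particular wherever the probability is positive. The coefficients are unrestricted if no pipe lies on two cycles. We also obtain gradient formulas that require neither convexity nor starshapedness. The proofs rest on an algebraic symmetry of the quadratic pressure law.

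**KEYWORDS** Meshed gas networks; booked capacities; probabilistic/robust constraints; constraint qualification

**MATHEMATICS SUBJECT CLASSIFICATION** 90B15; 90C15; 14P10

## 1. Introduction

An operator who sells additional exit capacity faces two kinds of uncertainty. The loads of present customers can be estimated from data and modelled as random. New customers may nominate any amount up to the capacity they have bought. The operator therefore asks that, with high probability, the random load be transportable together with every admissible new nomination. Constraints of this probabilistic/robust type were introduced for gas networks in [1] and applied to capacity maximization in [2,3]. Gradient methods for the resulting problem need the probability to be differentiable in the capacities.

Heitsch [2, Theorem 4.10] established this for trees with one entry, near capacities for which the zero load is strictly feasible. His proof computes the worst additional nominations explicitly, checks a generalized rank 2 condition for the resulting finite system, and applies a theorem of Kibzun and Uryasev [4]. With cycles, the pressures are only implicitly given, and a worst nomination need not be a vertex of the capacity box. Probabilities of feasible loads in the presence of a cycle are computed in [5], and sufficient conditions for convex or starshaped feasible sets are given in [6]. The general theory in [7–10] covers finite and infinite systems that are convex in the random vector, which the gas constraints are not. We know of no earlier differentiability theorem for the capacity problem on general graphs.

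Here we prove such a theorem. As in [2], there is one entry, the exit loads have a continuous density, and every upper pressure bound exceeds every lower one. We obtain *continuous* differentiability at all capacities for which *some* nonnegative load is strictly feasible, in each of the following situations:

- No pipe lies on two cycles, and the roughness coefficients are arbitrary. This includes all trees.
- The graph is arbitrary, and the coefficients avoid a proper algebraic set. This set does not depend on the pressure bounds, the capacities or the distribution.
- The graph and the coefficients are arbitrary, and at most one exit has a smaller upper pressure bound than the entry.

For the remaining data we obtain the same conclusion only outside a lower-dimensional set of capacities. We do not know whether any exception actually occurs.

The geometric starting point comes from the theory of parallel sets. Their volume fails to be differentiable when two boundary pieces collide along a hypersurface; see Hug and Santilli [11, Theorem 4.3] and Rataj and Winter [12, Theorem 3.2]. Lemma 4.9 is a counterpart for boxes. Our main work is to show that the flow equations exclude such collisions. For this we adapt the classical device, going back to Abel and Chasles, of averaging an algebraic function over its conjugates.

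Section 2 collects tools and Section 3 describes the model. Section 4 contains the constraint qualification and the main result, Theorem 4.10. Section 5 deals with Gaussian loads.

## 2. Probabilistic constraints with semialgebraic data

A probabilistic constraint has the form $\mathbb P(\Gamma(x,\xi)\le0)\ge p$, where $x$ is a decision and $\xi$ is random. Our function $\Gamma$ will be nonsmooth but semialgebraic. We use the following standard facts [13].

- A set defined by a first-order formula over the reals with integer coefficients can be described by sign conditions on finitely many integer polynomials (Tarski–Seidenberg).
- Semialgebraic families of nonempty sets have semialgebraic selections.
- The fibres of a semialgebraic family have a bounded number of connected components. If they all have the same dimension, the dimensions of base and fibre add.
- A semialgebraic set is a finite union of semialgebraic analytic manifolds on which finitely many given semialgebraic functions are analytic and of constant sign. Its closure has the same dimension.
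- If a polynomial in $d$ variables vanishes on a $(d-1)$-dimensional subset of the zero set of an irreducible real polynomial $Q$, then it is divisible by $Q$.

We put $\dim\emptyset=-1$. The componentwise positive part of a vector $\nu$ is $\nu^+$, and $\mathcal H^{n-1}$ is the surface measure in $\mathbb R^n$.

## 3. The capacity problem on a general network

### 3.1. The probabilistic/robust model

Let $G=(\mathcal V^+,\mathcal E)$ be a connected simple graph with entry $0$ and exits $1,\dots,n$. Each pipe has a roughness coefficient $\phi_e>0$ and an orientation, which we may choose freely. Vectors $\mu\in\mathbb R^n$ are viewed as node potentials with $\mu_0=0$, and $\delta_e\mu:=\mu_j-\mu_a$ for $e=(a,j)$. The reduced incidence matrix $A$ is defined by $A^T\mu=\delta\mu$. A *$k$–$l$ flow of value $I$* is a vector $i$ with $\sum_e i_e\delta_e\mu=I(\mu_l-\mu_k)$ for all $\mu$. It is a *unit flow* if $I=1$.

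A load $w\in\mathbb R^n$ determines the gas flow $q=q(w)$ and the squared pressure losses $h=h(w)$, $h_j=p_0^2-p_j^2$, through

$$Aq=w,\qquad \delta_eh=\phi_eq_e|q_e|\quad(e\in\mathcal E).\tag{1}$$

These are the optimality conditions for minimizing $\sum_e\phi_e|q_e|^3/3$ subject to $Aq=w$, so there is a unique solution. The maps $q$ and $h$ are odd, semialgebraic, and positively homogeneous of degrees 1 and 2. For $k\ne l$ put

$$\psi_{kl}:=h_l-h_k,\qquad \Delta_{kl}:=(p_k^{\max})^2-(p_l^{\min})^2 .$$

Eliminating $p_0$ from the pressure bounds, as in [5], gives the feasible set

$$M=\{w\in\mathbb R^n\mid \psi_{kl}(w)\le\Delta_{kl}\text{ for all }k\ne l\}.$$

It is compact, because bounds on $h$ give bounds on $q$. For capacities $x\ge0$ define

$$\Gamma(x,z):=\max_{k\ne l}\ \max_{y\in[0,x]}\big(\psi_{kl}(z+y)-\Delta_{kl}\big),\qquad M_x:=\{z\in\mathbb R^n\mid\Gamma(x,z)\le0\}.$$

The capacity problem is to maximize $c^Tx$ subject to $\varphi(x)\ge p$, where

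$$\varphi(x):=\mathbb P(\xi\ge0,\ \xi\in M_x).$$

On trees this is the function in [2, Theorem 4.10]. Throughout we assume:

**(A)** We have $p_k^{\max}>p_l^{\min}\ge0$ for all nodes $k,l$, and $\xi$ has a density $f$ whose restriction to $\mathbb R^n_+$ is continuous.

The natural domain for differentiability is

$$X:=\{x\ge0\mid\Gamma(x,z)<0\text{ for some }z\ge0\}.$$

It is relatively open in $\mathbb R^n_+$. Derivatives at $x_j=0$ are understood as one-sided. Finally, $\mathcal E^*$ denotes the set of pipes that lie on more than one cycle.

### 3.2. Gradients and worst-case nominations

Linearizing (1) gives an electrical network. We need a version of this classical observation that allows zero flows.

**Lemma 3.1:** *The function $\psi_{kl}$ is continuously differentiable. For every $w$, with $q=q(w)$ and $\nu=\nabla\psi_{kl}(w)$, there is a unit $k$–$l$ flow $i$ such that*

$$\delta_e\nu=2\phi_e|q_e|\,i_e\qquad(e\in\mathcal E).\tag{2}$$

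*For every $\hat w$, the flow $\hat q=q(\hat w)$ satisfies $\|\hat q-q\|_\infty\le\|\hat w-w\|_1$, and*

$$\psi_{kl}(\hat w)-\psi_{kl}(w)=\nu\cdot(\hat w-w)+\sum_ei_e\phi_eR_e,\tag{3}$$

*where $R_e:=\hat q_e|\hat q_e|-q_e|q_e|-2|q_e|(\hat q_e-q_e)$ obeys $|R_e|\le(\hat q_e-q_e)^2$.*

**Proof:** The difference $\hat q_e-q_e$ has the sign of $\delta_e(h(\hat w)-h(w))$. So $\hat q-q$ has no directed cycle and decomposes into paths. This gives the Lipschitz bound.

Minimize $\sum_e\phi_e|q_e|i_e^2$ over unit $k$–$l$ flows. Cancelling cycles does not increase the objective, so there is a minimizer with $|i_e|\le1$. Its optimality condition is (2), for some potential $\nu$. Equation (3) follows from (2) and $\psi_{kl}=\sum_ei_e\delta_eh$.

The remainder in (3) is $O(\|\hat w-w\|^2)$ uniformly in $w$. Hence $\nu$ is the gradient. It is continuous, being a uniform limit of difference quotients. ■

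The next example shows why the finite reduction used on trees is unavailable.

**Example 3.2:** Take the pipes $(0,1),(0,2),(3,1),(3,2),(0,3)$ with $\phi=(3,2,6,3,\frac16)$. For $w=(3,5,3)$ we find $q=(2,3,1,2,6)$ and $h=(12,18,6)$. For the pair $(k,l)=(1,2)$, equation (2) holds with $i=\frac12(-1,1,-1,1,0)$ and $\nu=(-6,6,0)$.

Increasing $w_3$ changes $q$ at the rate $\frac1{14}(1,1,-1,-1,12)$. By (3),

$$\psi_{12}(3,5,3+t)=6-t^2/98+o(t^2).$$

For small $\varepsilon$, the only maximizer of $\psi_{12}$ on $[3,3+\varepsilon]\times[5-\varepsilon,5]\times[3-\varepsilon,3+\varepsilon]$ is therefore $w$, which is not a vertex.

## 4. The validation of a constraint qualification on meshed networks

**Definition 4.1:** A triple $(k,l,w)$ is *active* at $z\in M_x$ if $w\in z+[0,x]$ and $\psi_{kl}(w)=\Delta_{kl}$. The normalized gradient of $\psi_{kl}$ at $w$ is then an *active normal* at $z$.

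For an active triple with $\nu=\nabla\psi_{kl}(w)$, Euler's identity and optimality over the box give

$$\nu\cdot w=2\Delta_{kl}>0,\qquad w_j=z_j+x_j\ \text{ if }\nu_j>0,\qquad w_j=z_j\ \text{ if }\nu_j<0.\tag{4}$$

In particular $\nu\ne0$. It follows that $\partial M_x=\{z\mid\Gamma(x,z)=0\}$. This set has dimension at most $n-1$, so $\varphi$ vanishes outside $X$.

If $z$ lies on a smooth hypersurface $S\subset\partial M_x$, then $z$ maximizes $\hat z\mapsto\psi_{kl}(\hat z+w-z)$ on $S$. Thus *every active normal at $z$ is normal to $S$*. Two different active normals along a hypersurface must be opposite, and this is the situation we have to exclude.

**Definition 4.2:** Let $\nu\ne0$ take the values $t_0<\dots<t_d$ on $\mathcal V^+$.

(i) For $s=1,\dots,d$, let $\mu^s$ be the indicator of $\{j\mid\nu_j\ge t_s\}$ minus its value at node $0$. Let $N$ be the span of these vectors and put $\eta_s:=t_s-t_{s-1}$.

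(ii) The *level graph* $H$ consists of the pipes with $\delta_e\nu\ne0$ and their end nodes. We orient these pipes so that $\delta_e\nu>0$.

(iii) The *cut flows* of a load $w$ are $\zeta_s(w):=\mu^s\cdot w=\sum_{e\in H}q_e(w)\,\delta_e\mu^s$.

Note that $\nu=\sum_s\eta_s\mu^s$ and $\nu\cdot w=\eta\cdot\zeta(w)$.

**Lemma 4.3:** *Let $\nu=\nabla\psi_{kl}(w)\neq0$, and suppose that $w$ locally maximizes $\psi_{kl}$ on $w+N^\perp$. Then $q_e\ne0$ on $H$, and the numbers $\delta_e\nu/(2\phi_e|q_e|)$ form a positive unit $k$–$l$ flow on $H$. Consequently $H$ is a union of directed $k$–$l$ paths, with $k$ its only source and $l$ its only sink.*

**Proof:** Let $Z$ be the set of pipes with $q_e=0$. By (2), $Z$ is disjoint from $H$, and $i$ vanishes outside $Z\cup H$. It suffices to show that $g:=A(i\mathbf 1_Z)$ is zero. The last assertion then follows because $H$ has no directed cycle.

Each $\delta\mu^s$ vanishes on $Z$, so $g\in N^\perp$. Suppose $g\ne0$, and put $\hat w=w+tg$ with $t\downarrow0$. Then

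$$D:=\sum_e\phi_e(\hat q_e|\hat q_e|-q_e|q_e|)(\hat q_e-q_e)=t\,g\cdot\big(h(\hat w)-h(w)\big)=t\sum_{e\in Z}i_e\phi_e\hat q_e|\hat q_e| .$$

The right-hand side is $O(t^3)$. Each summand on the left is at least $\frac12\phi_e(|q_e|+|\hat q_e|)(\hat q_e-q_e)^2$. This has two consequences. First, $(\hat q_e-q_e)^2=O(t^3)$ for $e\notin Z$. Second, $D\ge\kappa t^3$ for some $\kappa>0$, because $A(\hat q-q)=tg$. Now (3) gives

$$\psi_{kl}(\hat w)-\psi_{kl}(w)=D/t+O(t^3)>0$$

for small $t$. This contradicts local maximality. ■

A *patch* is a semialgebraic analytic hypersurface $S\subset\partial M_x$ together with a semialgebraic choice of active triples $(k,l,w(z))$, $z\in S$, such that:

- the pair $(k,l)$ is constant, and $w$ and $q(w)$ are analytic;
- all $q_e$, and all differences $\nu_a-\nu_j$ ($a,j\in\mathcal V^+$) of $\nu=\nabla\psi_{kl}(w)$, have constant signs.

On a patch, $d$, $\mu^s$, $N$ and $H$ are constant. By Section 2, every semialgebraic choice of active triples on an $(n-1)$-dimensional set restricts to a patch. We shrink patches whenever convenient.

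**Lemma 4.4:** *On a sufficiently small patch the following hold.*

(i) *The conclusions of Lemma 4.3 are valid at every point.*

(ii) *The vector $\zeta(w(z))-\zeta(z)$ is constant, and its entries are integer combinations of the $x_j$. The map $z\mapsto\zeta(w(z))$ is a submersion onto a hypersurface $\Sigma\subset\mathbb R^d$ with normal $\eta$.*

(iii) *If $d=1$, then $M_x\subset\{\hat z\mid\nu\cdot\hat z\le\nu\cdot z\}$ for $z\in S$. If $d\ge2$, then $H$ has at least three nodes.*

**Proof:** The normal $\nu$ of $S$ always lies in $N$, so $S$ is locally a cylinder along $N^\perp$. For small $g\in N^\perp$ we have $z+g\in M_x$, and hence $w+g\in M$. This proves (i).

We have $\mu^s_j=0$ whenever $\nu_j=0$, so (4) gives the first claim of (ii). The second follows because $\zeta$ is a surjective linear map with kernel $N^\perp$.

If $d=1$, every pipe of $H$ joins a source to a sink. So $(k,l)$ is the only pipe between the two level sets. Its flow equals $\mu^1\cdot\hat w$ for every load $\hat w$. Therefore $\psi_{kl}(\hat w)\le\Delta_{kl}$ is equivalent to $\nu\cdot\hat w\le\nu\cdot w$. Apply this to $\hat w=\hat z+w-z$. Finally, every level set meets $H$, because $G$ is connected. ■

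For $d\ge2$, the graph $H$ either has a cut node or is 2-connected. We begin with the first case.

**Lemma 4.5:** *Suppose that the level graph of a patch has a cut node. Shrink the patch so that $\Sigma$ lies in the zero set of an irreducible real polynomial $Q$. Then $Q$ is even or odd. If $Q(b+\cdot)$ is also even or odd, for some $b\in\mathbb R^d$, then $\eta\cdot b=0$ somewhere on the patch.*

**Proof:** Every node of $H$ lies on a directed $k$–$l$ path. So a cut node $a$ differs from $k$ and $l$ and lies on all these paths. Each pipe of $H$ is therefore below or above the level $\nu_a$. Split $\zeta=\zeta(w(z))=(\zeta^1,\zeta^2)$ and $\eta=(\eta^1,\eta^2)$ accordingly.

On $S$ put $\psi_1:=h_a(w)-h_k(w)$ and $\psi_2:=h_l(w)-h_a(w)$. The flow of Lemma 4.3 restricts to a unit $k$–$a$ flow on the lower part and to a unit $a$–$l$ flow on the upper part. Pairing these flows with the pressure law in (1) and with its differential gives

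$$2\psi_r=\eta^r\cdot\zeta^r,\qquad \mathrm d\psi_r=\eta^r\cdot\mathrm d\zeta^r\qquad(r=1,2).$$

Both $\eta^1$ and $\eta^2$ are nonzero, so $\zeta^1$ and $\zeta^2$ are submersions on $S$. Locally, then, $\psi_r=\Psi_r(\zeta^r)$ with $\nabla\Psi_r=\eta^r$. By Euler's identity, $\Psi_r$ is locally homogeneous of degree 2. Moreover $\Sigma$ locally coincides with $\{\Psi_1+\Psi_2=\Delta_{kl}\}$.

Since $\mathrm d\psi_r\ne0$, we have $\psi_1\psi_2\ne0$ on a dense subset of $S$. At such a point, the polynomial $(\alpha,\beta)\mapsto Q(\alpha\zeta^1,\beta\zeta^2)$ vanishes on an arc of the irreducible conic

$$\psi_1\alpha^2+\psi_2\beta^2=\Delta_{kl}.$$

So it vanishes on the whole conic, and in particular at $(-1,-1)$. Thus $Q(-\cdot)$ vanishes on $\Sigma$, which gives $Q(-\cdot)=\pm Q$.

The additional hypothesis yields $Q(\cdot+2b)=\pm Q$. Being a polynomial, $Q$ is then constant in the direction $b$. Now $Q$ divides none of its nonzero partial derivatives, so $\nabla Q\ne0$ at some point of $\Sigma$. At that point $\nabla Q$ is parallel to $\eta$, and $\eta\cdot b=0$. ■

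Now let the level graph $H$ of a patch be 2-connected. A *branch* $B$ consists of all pipes of $H$ that meet one connected component of $H-\{k,l\}$. Each branch is a union of directed $k$–$l$ paths. The branches partition the pipes of $H$ other than a possible pipe $(k,l)$.

For a branch $B$, consider three independent variables: a unit $k$–$l$ flow $\iota$ on $B$, a potential $v$ on the nodes of $B$ normalized by $v_k=0$, and a vector $\eta\in\mathbb R^d$. The pairs $(\iota,v)$ form an affine space defined over $\mathbb Q$. By the formula for the cycle rank, its dimension is the number of pipes of $B$. With $\nu=\sum_s\eta_s\mu^s$, define the rational functions

$$u_e(\iota,v,\eta):=\frac{\iota_e^2\,\delta_ev}{(\delta_e\nu)^2}\qquad(e\in B).\tag{5}$$

**Lemma 4.6:** (i) *The differentials of the $u_e$ with respect to $(\iota,v)$ are generically linearly independent.*

(ii) *The restrictions of the $u_e$ to the hyperplane $v_l=0$ have generically linearly independent differentials with respect to all remaining variables.*

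**Proof:** We work at points where all $\iota_e$, $\delta_ev$ and $\delta_e\nu$ are nonzero. This is generic on the hyperplane too, since $(k,l)\notin B$. Suppose that $\sum_e\lambda_e\,\mathrm du_e/u_e=0$. Varying $\iota$ by circulations shows that $\lambda_e=\iota_e\delta_e\pi$ for a potential $\pi$ with $\pi_k=0$. Varying $v$ gives

$$\mathcal L(\pi,\dot v):=\sum_{e\in B}\frac{\iota_e}{\delta_ev}\,\delta_e\pi\,\delta_e\dot v=0\quad\text{for all admissible }\dot v.\tag{6}$$

(i) Choose $\iota>0$, $\eta>0$ and $v=\nu-\nu_k$. All weights in (6) are positive, so taking $\dot v=\pi$ gives $\pi=0$.

(ii) The admissible $\dot v$ are now those vanishing at $k$ and $l$. Taking $\dot v=v$ gives $\pi_l=0$. So $\pi$ lies in the kernel of $\mathcal L$ on the admissible space. The potential $v$ lies in this kernel as well, because $\iota$ is a $k$–$l$ flow.

Fix a pipe $e_0=(k,a)$ of $B$. We claim that $\mathcal L$ is generically nondegenerate on the potentials vanishing at $k$, $l$ and $a$. The relevant determinant is rational in $(\iota,v)$ and is a homogeneous polynomial in $\iota$. It is therefore enough to find one example, and $\iota$ may have any value in it.

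Identify $k$ and $l$ to a single node $o$. The resulting multigraph has no cut node. Indeed, deleting $o$ leaves a connected graph, and every other node is joined to $o$ by the two halves of a directed path.

The $st$-numbering theorem [14] says that a connected graph without cut nodes can be numbered so that two prescribed adjacent nodes come first and last, while every other node has a lower and a higher neighbour. Let $v$ be such a numbering, starting with $v_o=0$ and ending at $a$. Every pipe lies on an increasing $o$–$a$ path. The sum $\iota$ of the unit flows along all these paths satisfies $\iota_e/\delta_ev>0$.

Change $\iota_{e_0}$ to restore conservation at $a$. The result is a $k$–$l$ flow on $B$. The restricted form does not involve $e_0$ and is positive definite. This proves the claim.

Generically the kernel is thus one-dimensional, and $\pi=\theta v$ for some $\theta$. The variable $\eta_d$ occurs in $\delta_e\nu$ exactly when $e$ ends at $l$. Varying it gives

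$$\theta\sum_{e=(j,l)\in B}\frac{\iota_ev_j}{\delta_e\nu}=0.$$

The sum is not identically zero, so generically $\theta=0$ and $\lambda=0$. ■

For $s$ algebraic over a given subfield of $\mathbb C$, let $\operatorname{tr}s$ be the arithmetic mean of its conjugates over that field. The map $\operatorname{tr}$ is additive and fixes the field pointwise.

**Lemma 4.7:** *Let the level graph $H$ of a patch be 2-connected. Suppose that $H$ is a cycle as an undirected graph, or that the $\phi_e$, $e\in H$, are algebraically independent over $\mathbb Q$. Let $\mathbb K\subset\mathbb C$ be an algebraically closed field of finite transcendence degree containing all $\phi_e$. Let $w$ be any load, with $q=q(w)$, and let $\nu=\sum_s\eta_s\mu^s$ with $\eta>0$. Assume that*

(i) *$\Delta:=\psi_{kl}(w)$ is positive and lies in $\mathbb K$;*

(ii) *$q_e\neq0$ on $H$, and $i_e:=\delta_e\nu/(2\phi_e|q_e|)$ is a $k$–$l$ flow on $H$;*

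(iii) *$\operatorname{trdeg}_{\mathbb K}\mathbb K(\zeta(w),\eta)\ge d$.*

*Then $\nu\cdot w$ is algebraic over $\mathbb K(\eta)$. With the trace taken over this field, $\nu\cdot w-\operatorname{tr}(\nu\cdot w)$ is a positive real number.*

**Proof:** For a branch $B$, let $I_B>0$ be the value of $i$ on $B$. Then

$$s_B:=\sum_{e\in B}q_e\delta_e\nu=2\sum_{e\in B}i_e\delta_eh=2\Delta I_B>0.$$

The difference $\nu\cdot w-\sum_Bs_B$ is either zero or the contribution $\sqrt{\Delta/\phi_{(k,l)}}\,(\nu_l-\nu_k)$ of the pipe $(k,l)$. In both cases it lies in $\mathbb K(\eta)$. So it suffices to show that each $s_B$ is algebraic over $\mathbb K(\eta)$ and conjugate to $-s_B$.

On $B$ put $\iota^B:=i/I_B$ and $v^B:=4I_B^2(h-h_k)$. Substitution gives

$$u_e(\iota^B,v^B,\eta)=\frac{\operatorname{sgn}q_e}{\phi_e},\qquad s_B^2=\Delta\,v^B_l.\tag{7}$$

Let $F$ be the field generated over $\mathbb Q$ by $\eta$ and all $\iota^B,v^B$, and let $L:=F\mathbb K$. The field $L$ contains $h_j-h_k=\Delta v_j^B/v_l^B$ for all nodes $j$ of $B$. Hence the $q_e$, $e\in H$, and the cut flows $\zeta(w)$ are algebraic over $L$. By (iii),

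$$\operatorname{trdeg}_{\mathbb K}L\ge d.\tag{8}$$

In view of (7), it remains to prove that *$L$ is algebraic over $\mathbb K(\eta)$ and that no $v_l^B$ is a square in $L$.*

1) *$H$ is a cycle.* Each branch is a directed path with at least two pipes, so $\iota^B_e=1$. By (7), $\delta_ev^B=\pm(\delta_e\nu)^2/\phi_e$. Thus $L=\mathbb K(\eta)$, and (8) shows that the $\eta_s$ are algebraically independent over $\mathbb K$. Along a directed path, the linear forms $\delta_e\nu$ involve disjoint sets of variables. So $v_l^B$ is a quadratic form of rank at least two, and it is not a square.

2) *The coefficients are algebraically independent.* Let $E$ be the total number of pipes in the branches, and let $F_0$ be the field generated by their coefficients. By (7), $F_0\subset F$. By (8),

$$\operatorname{trdeg}_{\mathbb Q}F=E+\operatorname{trdeg}_{F_0}F\ge E+\operatorname{trdeg}_{\mathbb K}L\ge E+d.$$

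On the other hand, $F$ is generated by $E+d$ affine coordinates of $((\iota^B,v^B)_B,\eta)$. So equality holds throughout, and these coordinates are algebraically independent. We may regard $F$ as the field of rational functions in them, and $F_0$ as the subfield generated by the functions (5).

By Lemma 4.6(i), the $u_e$ and $\eta_s$ form a transcendence basis of $F$. Hence $L$ is algebraic over $\mathbb K(\eta)$.

Let $\mathbf t$ be a transcendence basis of $\mathbb K$ over $F_0$. Since $\operatorname{trdeg}_{F_0}F=\operatorname{trdeg}_{\mathbb K}L$, it remains algebraically independent over $F$. Fix $B$, and let $\operatorname{ord}$ be the order of vanishing along $v_l^B=0$ in the rational function field $F(\mathbf t)$.

Apply Lemma 4.6(ii) to $B$ and Lemma 4.6(i) to the other branches. The joint Jacobian is block triangular, so all the $u_e$ remain algebraically independent on $v_l^B=0$. Therefore $\operatorname{ord}$ is trivial on $F_0(\mathbf t)$. It is then also trivial on the algebraic extension $\mathbb K\cap F(\mathbf t)$.

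The extension $\mathbb K/F_0(\mathbf t)$ is Galois. By the translation theorem [15, Chapter VI, Theorem 1.12], restriction is an isomorphism

$$\operatorname{Gal}\big(L/F(\mathbf t)\big)\cong\operatorname{Gal}\big(\mathbb K/(\mathbb K\cap F(\mathbf t))\big).$$

So every quadratic extension of $F(\mathbf t)$ inside $L$ is generated by the square root of an element of $\mathbb K\cap F(\mathbf t)$. If $v_l^B$ were a square in $L$, we would have $v_l^B=\beta\gamma^2$ with $\beta\in\mathbb K\cap F(\mathbf t)$ and $\gamma\in F(\mathbf t)$. This would give $1=\operatorname{ord}v_l^B=2\operatorname{ord}\gamma$, which is impossible. ■

We can now establish the constraint qualification. Let $T_x$ be the set of points of $\partial M_x$ with more than one active normal. For use in Section 5, let $R_{x,m}$ be the set of $z\in\partial M_x$ with an active normal orthogonal to $z-m$.

**Theorem 4.8:** *There is a nonzero integer polynomial $P_G$ in the variables $(\phi_e)_{e\in\mathcal E^*}$, depending only on $G$, such that the following hold under (A).*

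(1) *For $x\in X$ and every exit $j$, we have $\dim(\partial M_x\cap\{z_j=0\})\le n-2$.*

(2) *If $P_G(\phi)\ne0$ and $x\in X$, then $\dim T_x\le n-2$. Moreover, $\dim R_{x,m}\le n-2$ for every interior point $m$ of $M_x$.*

(3) *If at most one exit has $p_j^{\max}<p_0^{\max}$ and $x\in X$, then $\dim(T_x\cap\mathbb R^n_+)\le n-2$.*

(4) *For arbitrary coefficients, the $x\ge0$ with $\dim T_x=n-1$ form a semialgebraic set of dimension less than $n$.*

**Proof:** (1) Otherwise there is a patch in $\{z_j=0\}$. On it, $\nu$ is a multiple of the $j$th unit vector, so $d=1$. Since $w_j\ge0$, relation (4) gives $\nu_j>0$. By Lemma 4.4(iii), $M_x\subset\{z_j\le0\}$. This contradicts $x\in X$.

(2) Assume first that the $\phi_e$, $e\in\mathcal E^*$, are algebraically independent over $\mathbb Q$. If the assertion fails, one of two situations occurs.

**(T)** We have $\dim T_x=n-1$. Then one hypersurface carries two patches $(k,l,w)$ and $(k',l',w')$ with opposite normals. Their level graphs are reverses of each other, so $(k',l')=(l,k)$ by Lemma 4.4(i). We use the notation of the first patch. The cut flows of the second are given by $-\zeta$, up to the order of the coordinates. By Lemma 4.4(ii), $b:=\zeta(w)-\zeta(w')$ is constant. By (4),

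$$\eta\cdot b=\nu\cdot w+\nu\cdot(-w')>0.\tag{9}$$

**(R)** We have $\dim R_{x,m}=n-1$. Then there is a patch on which $\nu\cdot(z-m)=0$. The vector $b:=\zeta(m)+\zeta(w)-\zeta(z)$ is constant, and

$$\eta\cdot b=\nu\cdot w>0.\tag{10}$$

We distinguish three cases.

a) *$d=1$.* By Lemma 4.4(iii), in situation (T) the set $M_x$ lies in a hyperplane. In situation (R) the interior point $m$ lies on a supporting hyperplane. Both are impossible.

b) *$H$ has a cut node.* Take $Q$ as in Lemma 4.5. In situation (T), apply that lemma to the second patch, whose hypersurface is $b-\Sigma$. It shows that $Q(b+\cdot)$ is even or odd.

In situation (R), the polynomial $\nabla Q(\zeta)\cdot(\zeta-b)$ vanishes on $\Sigma$. Comparing degrees, it is a constant multiple of $Q$. So $Q(b+\cdot)$ is homogeneous, hence even or odd.

In both situations Lemma 4.5 gives a point with $\eta\cdot b=0$, contrary to (9) or (10).

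c) *$H$ is 2-connected.* If $H$ is not a cycle, each of its pipes lies on at least two cycles and belongs to $\mathcal E^*$. So the hypothesis on $H$ in Lemma 4.7 holds.

Let $\mathbb K$ be the algebraic closure of the field generated by $\phi$, the pressure bounds and $b$. It is countable, so some point $\zeta\in\Sigma$ has transcendence degree at least $d-1$ over $\mathbb K$. At a corresponding point of the patch, multiply $\nu$ by a positive number that makes $\eta_1$ transcendental over $\mathbb K(\zeta)$. This preserves (9) or (10), and Lemma 4.7 applies to $w$.

In situation (T) the lemma also applies to $-w'$. Indeed, $\psi_{kl}(-w')=\Delta_{lk}>0$, hypothesis (ii) follows from Lemma 4.4(i) for the second patch, and $\zeta(-w')=b-\zeta$.

In either situation we obtain $\eta\cdot b-\operatorname{tr}(\eta\cdot b)>0$. This is impossible, since $\eta\cdot b\in\mathbb K(\eta)$.

If $\mathcal E^*=\emptyset$, part (2) is proved, with $P_G=1$. Otherwise let $\mathcal B$ be the set of positive vectors $(\phi_e)_{e\in\mathcal E^*}$ for which one of the two dimension bounds fails for some admissible choice of the other coefficients, the pressure bounds, $x$ and $m$. A semialgebraic subset of $\mathbb R^n$ has dimension at least $n-1$ exactly when some coordinate projection to $\mathbb R^{n-1}$ contains a ball. So $\mathcal B$ has a first-order definition with integer coefficients.

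Describe $\mathcal B$ by sign conditions on finitely many nonzero integer polynomials, and let $P_G$ be their product. A point of $\mathcal B$ with $P_G\ne0$ would be an interior point. Then $\mathcal B$ would contain a point with algebraically independent coordinates, which we have excluded.

(3) Otherwise, by (1), situation (T) occurs at some $z>0$. For a load $w>0$, every exit receives gas from a node with smaller $h$, so $h_j(w)>0$ at all exits. For an active triple $(k,l,w)$ this gives $l\ne0$. If also $k\ne0$, then

$$\Delta_{kl}=h_l-h_k<h_l\le\Delta_{0l},$$

that is, $p_k^{\max}<p_0^{\max}$. In situation (T) both $(k,l)$ and $(l,k)$ are active. So two exits have this property, a contradiction.

(4) The set is semialgebraic by the description of dimension above. If it had dimension $n$, the set $\{(x,z)\mid x>0,\ z\in T_x\}$ would contain a smooth hypersurface of $\mathbb R^{2n}$. At a point of this hypersurface, write an active load as $w=z+\Theta x$, where $\Theta$ is diagonal with entries in $[0,1]$. The function $(\hat x,\hat z)\mapsto\psi_{kl}(\hat z+\Theta\hat x)$ attains its maximum over the hypersurface at that point.

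By (4), the vector $(\mathbf n^+,\mathbf n)$ is therefore normal to the hypersurface for every active normal $\mathbf n$. Two different active normals would have to be $\mathbf n$ and $-\mathbf n$, with $(-\mathbf n)^+=-\mathbf n^+$. This forces $\mathbf n=0$, a contradiction. ■

The next lemma turns these dimension bounds into differentiability, without reducing the inequality system to a finite one.

**Lemma 4.9:** *Under (A), the function $\varphi$ is Lipschitz on $\mathbb R^n_+$. Let $Z_x$ be the set of points of $\partial M_x\cap\mathbb R^n_+$ that lie in $T_x$ or have a zero coordinate. Suppose that $\dim Z_x\le n-2$ for all $x$ in a relatively open set $U\subset\mathbb R^n_+$. Then $\varphi$ is continuously differentiable on $U$, and*

$$\nabla\varphi(x)=-\int_{\partial M_x\cap\mathbb R^n_+}\mathbf n(z)^+f(z)\,\mathrm d\mathcal H^{n-1}(z),\tag{11}$$

*where $\mathbf n(z)$ is the almost everywhere unique active normal.*

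**Proof:** Fix $j$ and write $z=(t,y)$, with $t=z_j$ and $y\in\mathbb R_+^{n-1}$. The slice $\{t\ge0\mid(t,y)\in M_x\}$ is a disjoint union of compact intervals $[\alpha,\beta]$. Their number is bounded independently of $x$ and $y$. Increasing $x_j$ by $\varepsilon$ replaces each interval by $[\alpha,\beta-\varepsilon]$, which may be empty.

Since $M_x\subset M$ and $M$ is compact, it follows that $\varphi$ is Lipschitz. By dominated convergence, its right partial derivative is

$$\partial_j^+\varphi(x)=-\int\rho(x,y)\,\mathrm dy,\qquad\rho(x,y):=\sum_{\alpha<\beta}f(\beta,y).$$

The function $\rho$ is bounded and vanishes for $y$ outside a fixed bounded set.

Fix $\bar x\in U$. Consider the points of $\partial M_{\bar x}$ having an active normal with $\mathbf n_j=0$. The $j$th coordinate direction is tangent to every hypersurface in this set, so its projection to the $y$-space is null. The projection of $Z_{\bar x}$ is null too.

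Take $y$ outside these two projections. Every zero $\bar t\ge0$ of $\Gamma(\bar x,(\cdot,y))$ is then positive and has a unique active normal, with $\mathbf n_j\ne0$. By compactness and Lemma 3.1, for $(x,t)$ near $(\bar x,\bar t)$ the derivative $\partial_j\psi_{kl}$ has the sign of $\mathbf n_j$ at all maximizers in the definition of $\Gamma$. By Danskin's formula, the right derivative of $\Gamma$ in $t$ is the largest of these derivatives. Hence $\Gamma$ is strictly monotone in $t$ near $(\bar x,\bar t)$.

There are thus finitely many zeros. For $x$ near $\bar x$, each continues to a unique nearby zero with the same crossing direction, and by compactness no others appear. Consequently $\rho(x,y)\to\rho(\bar x,y)$ as $x\to\bar x$. Dominated convergence shows that $\partial_j^+\varphi$ is continuous on $U$. A continuous function with continuous right partial derivatives is continuously differentiable.

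Finally, for the values of $y$ considered, $\rho(\bar x,y)$ is the sum of $f$ over the zeros with $\mathbf n_j>0$. The projection of $\partial M_{\bar x}$ to the $y$-space has Jacobian $|\mathbf n_j|$. The area formula gives (11). ■

This brings us to the main result.

**Theorem 4.10:** *Let $G$ be any connected single-entry network as in Section 3.1, and assume (A). Suppose that at least one of the following conditions holds.*

(a) *No pipe lies on more than one cycle.*

(b) *$P_G(\phi)\ne0$. This holds on an open set of coefficients of full measure that depends only on $G$.*

(c) *At most one exit has $p_j^{\max}<p_0^{\max}$.*

*Then $\varphi$ is continuously differentiable on $X$, and in particular on $\{\varphi>0\}$. Its gradient is given by (11).*

*Without (a)–(c), the function $\varphi$ is still Lipschitz. The same conclusion then holds on $X\setminus Y$, where $Y$ is a closed semialgebraic set of dimension less than $n$ that does not depend on $f$.*

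**Proof:** Under (a) we have $P_G=1$, so (b) holds. Under (b) or (c), parts (1)–(3) of Theorem 4.8 give $\dim Z_x\le n-2$ for all $x\in X$. Apply Lemma 4.9 with $U=X$. In general, let $Y$ be the closure of the set in part (4), and apply the lemma with $U=X\setminus Y$. ■

Even on trees, one cannot extend the conclusion to all capacities or ask for a locally Lipschitz gradient.

**Example 4.11:** For a single pipe with maximal flow $\bar q$, we have $X=[0,\bar q)$ and $\varphi(x)=\int_0^{(\bar q-x)^+}f$. If $f(0)>0$, this function has a kink at $\bar q$.

Next take the pipes $(0,1)$ and $(0,2)$ with $\phi=1$. Let all squared lower bounds be $1$, and let the squared upper bounds at nodes $0,1,2$ be $5,2,5$. Then

$$M_x\cap\mathbb R^2_+=\Big\{z\ge0\ \Big|\ z_1\le2-x_1,\ \ z_2\le\min\big(2,\sqrt{1+z_1^2}\big)-x_2\Big\}.$$

Suppose that $f$ equals a constant $\gamma>0$ on $[0,2]^2$. Near the point $(1,1)\in X$ we obtain

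$$\partial_2\varphi(x)=-\gamma\Big(2-x_1-\sqrt{(x_2^2-1)^+}\Big).$$

This is continuous, but not Hölder continuous with any exponent above $1/2$. The zero load is not strictly feasible for $x_2\ge1$, so these capacities are not covered by [2, Theorem 4.10].

## 5. Gradients under Gaussian distribution

Algorithm 5.2 of [2] sums gradient contributions over the points where a ray enters or leaves the feasible set. It is modelled on a formula proved in [7] for convex constraints. The next result justifies this summation for our function $\varphi$, even when rays cross the boundary several times.

**Corollary 5.1:** *Assume (A) and condition (a) or (b) of Theorem 4.10. Let $\xi\sim\mathcal N(m,CC^T)$ with $C$ invertible and $m\ge0$, and let $x\ge0$ satisfy $\Gamma(x,m)<0$. Then*

$$\nabla\varphi(x)=-\int_{\mathbb S^{n-1}}\ \sum_{\substack{r>0:\\ z=m+rC\omega\,\in\,\partial M_x\cap\mathbb R^n_+}}\frac{\chi(r)\,\mathbf n(z)^+}{|\mathbf n(z)\cdot C\omega|}\ \mathrm d\sigma(\omega).$$

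*Here $\sigma$ is the uniform distribution on the sphere, and $\chi$ is the density of the chi distribution with $n$ degrees of freedom.*

**Proof:** We have $x\in X$, and $m$ is an interior point of $M_x$. By Theorem 4.8(2), the set $R_{x,m}$ has dimension at most $n-2$. So it has surface measure zero, and its radial projection is $\sigma$-null. On the remaining smooth part of $\partial M_x$, the map $z\mapsto\omega$ is a local diffeomorphism, and

$$f(z)\,\mathrm d\mathcal H^{n-1}(z)=\frac{\chi(r)}{|\mathbf n(z)\cdot C\omega|}\,\mathrm d\sigma(\omega).$$

Insert this in (11). ■

## Conclusion

Under assumption (A), the probability function of the capacity problem is continuously differentiable on $X$ for every single-entry topology and almost all roughness coefficients. Three limitations remain. The polynomial $P_G$ comes from quantifier elimination and is not given in closed form. We have not decided whether its zeros ever produce a kink within $X$. Finally, as in [2], every node other than the entry carries a random load, so junctions with a fixed zero load are not covered.
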